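# A Short Proof of the Adjustable Farkas Lemma and of Two-Stage Robust Duality under a Closed Cone Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Chuong and Jeyakumar proved that a feasible, affinely adjustable two-stage robust linear program with a non-empty bounded spectrahedral uncertainty set has an exact semidefinite dual whenever the cone generated by its constraint data is closed. We give a short, self-contained proof of this theorem and of the adjustable Farkas lemma behind it. One limit identifies the data cone with the cone that describes the dual program. One separation, made at the optimal value itself, then gives equality of the values and dual attainment together. The argument needs no Carathéodory reduction, no auxiliary homogeneous system and no analysis of the sign of the separating multiplier. Under the same feasibility and closedness assumptions, it also applies to unbounded spectrahedra.

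## 1 Introduction

Farkas' lemma [1] certifies a linear consequence of a homogeneous system of linear inequalities by a non-negative combination of those inequalities. For infinite systems, such certificates exist when a cone built from the data is closed; see [2], and [3] for robust linear programs. When the system is indexed by a spectrahedron, the certificate can be written with linear matrix inequalities [4].

Chuong and Jeyakumar [5] carried this approach over to two-stage robust linear programs with affine decision rules, a model introduced in [6]. They obtained an adjustable Farkas lemma [5, Theorem 2.1] and a strong duality theorem with a semidefinite dual [5, Theorem 3.1]. Their proof of the lemma uses Carathéodory's theorem, separation, and a change of variables in each direction, one of which relies on boundedness of the uncertainty set. To reach duality, they verify weak duality separately, homogenize the problem in two cases, and apply the lemma to an enlarged system whose cone must again be closed.

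This paper gives a simpler proof of both results. Its contributions are the following.

(i) For a feasible system with a closed data cone, we prove a non-homogeneous adjustable Farkas lemma directly (Theorem 2.1). Both theorems of [5] are immediate consequences (Corollary 2.1 and Theorem 3.1).

(ii) The proof needs the uncertainty set only to be a non-empty spectrahedron. Boundedness can therefore be deleted from both theorems, with the other hypotheses retained.

The abstract principle that closedness yields strong duality is classical, and we neither claim it nor invoke it. Its known proofs offer alternatives to the route of [5], so we compare with them as well.

- Shapiro [7, Proposition 2.6] uses conjugate duality for the value function.
- Barvinok [8, Theorem IV.7.2] starts from a finite optimal value of the multiplier problem, separates a point at distance $\varepsilon$ from the optimal one, and lets $\varepsilon\to0$; see the account in [9, Remark 3]. In our setting only the robust program is assumed feasible, so finiteness of the dual value would be one more thing to prove.
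- Kim and Kojima [10, Theorem 2.1] pass to a relative interior point and cite the duality theorem under Slater's condition.
- Khanh, Khoa and Mo [11, proof of Theorem 3.1], working in general dual pairs, add a feasible point to a separating vector and renormalize. They work with an epigraphical set, first determine the sign of the last multiplier, and then pass to a limit.

The last argument is the closest to ours, and we use the same combination of a feasible point with a separating vector. The simplification is to separate at the exact primal value and to scale the separating vector $(h,t)$ so that $t<1$. The single map $z\mapsto(z+h)/(1-t)$ then preserves feasibility whatever the sign of $t$, and it contradicts the definition of the infimum.

Our other ingredients are standard. The nearest-point proof of separation is a familiar route to Farkas' lemma; see [12]. The substitution $\lambda=\lambda^0(1,u)$ is the one used in [4, 5], and the limit in Lemma 2.1 is the usual description of the closed cone over a convex set [13, Section 8]. Robust duality for unbounded uncertainty sets has been studied under other hypotheses in [14].

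Section 2 proves the Farkas lemma. Section 3 deduces strong duality and gives an example. Section 4 concludes.

## 2 Adjustable Farkas' Lemma

We write $\operatorname{cl}\Omega$ for the closure of a set $\Omega$ and $\operatorname{coneco}\Omega$ for the set of finite non-negative combinations of its elements. Cones contain the origin, and $A\succeq0$ means that $A$ is positive semidefinite.

We use one elementary fact: *if $D\subset\mathbb R^k$ is a closed convex cone and $p\notin D$, then some $v\in\mathbb R^k$ satisfies*

$$
v^\top w\le0\quad\text{for all }w\in D,\qquad v^\top p>0. \tag{1}
$$

Indeed, let $d$ be a point of $D$ nearest to $p$, and put $v:=p-d\neq0$. If $w\in D$ or $w=-d$, then $d+\tau w\in D$ for $0<\tau<1$, so $\|v-\tau w\|^2\ge\|v\|^2$. Expanding, dividing by $\tau$ and letting $\tau\downarrow0$ gives $v^\top w\le0$. In particular $v^\top d\ge0$, and so $v^\top p=\|v\|^2+v^\top d>0$.

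Let $A_0,\dots,A_s$ be symmetric matrices of the same size. Throughout, the spectrahedron

$$
U:=\Big\{u\in\mathbb R^s: A_0+\sum_{r=1}^s u_rA_r\succeq0\Big\}
$$

is assumed to be *non-empty*. Fix $\rho\in[0,1]$. For $j=1,\dots,q$, fix $\theta_j\in\mathbb R^m$ and affine maps

$$
a_j(u):=a_j^0+\sum_{r=1}^s u_ra_j^r\in\mathbb R^n,\qquad b_j(u):=b_j^0+\sum_{r=1}^s u_rb_j^r\in\mathbb R .
$$

We consider the adjustable system

$$
a_j(u)^\top x+\theta_j^\top\big(\rho y+(1-\rho)Wu\big)\le b_j(u),\qquad j=1,\dots,q,\quad u\in U, \tag{RS}
$$

in the unknowns $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $W\in\mathbb R^{m\times s}$. Collect them in $z:=(x,y,W_1,\dots,W_s)\in\mathbb R^N$, where $W_r$ is the $r$th column of $W$ and $N:=n+m+ms$. Let $X$ be the solution set of (RS).

For $\lambda=(\lambda^0,\dots,\lambda^s)$, define linear maps $L_j:\mathbb R^{1+s}\to\mathbb R^N\times\mathbb R$ by

$$
L_j\lambda:=\Big(\sum_{r=0}^s\lambda^ra_j^r,\ \rho\lambda^0\theta_j,\ (1-\rho)\lambda^1\theta_j,\dots,(1-\rho)\lambda^s\theta_j,\ \sum_{r=0}^s\lambda^rb_j^r\Big).
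$$

The inequality of (RS) with index $(j,u)$ is then $\alpha^\top z\le\beta$, where $(\alpha,\beta)=L_j(1,u)$. Define the convex cones

$$
\begin{aligned}
C_P&:=\operatorname{coneco}\{L_j(1,u): j=1,\dots,q,\ u\in U\},\\
K&:=\Big\{\lambda\in\mathbb R^{1+s}:\lambda^0\ge0,\ \sum_{r=0}^s\lambda^rA_r\succeq0\Big\},\\
D&:=L_1(K)+\dots+L_q(K).
\end{aligned}
$$

The data cone $C_P$ is the cone in [5, (28)], with the coordinate $b_j(u)$ moved to the last place.

**Theorem 2.1 (Non-homogeneous adjustable Farkas lemma)** *Assume that $X\neq\emptyset$ and that $C_P$ is closed, or merely that $D$ is closed. Let $g=(c,\upsilon,\sigma_1,\dots,\sigma_s)\in\mathbb R^n\times(\mathbb R^m)^{1+s}$ and $\gamma\in\mathbb R$. The following are equivalent.*

(a) *$g^\top z\ge\gamma$ for every $z\in X$.*

(b) *There are $\lambda_1,\dots,\lambda_q\in K$ such that*

$$
\begin{gathered}
c+\sum_{j=1}^q\sum_{r=0}^s\lambda_j^ra_j^r=0,\qquad \upsilon+\rho\sum_{j=1}^q\lambda_j^0\theta_j=0,\\
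\sigma_r+(1-\rho)\sum_{j=1}^q\lambda_j^r\theta_j=0,\qquad r=1,\dots,s,
\end{gathered} \tag{2}
$$

*and*

$$
-\sum_{j=1}^q\sum_{r=0}^s\lambda_j^rb_j^r\ge\gamma. \tag{3}
$$

The proof uses one lemma, which relates the two cones.

**Lemma 2.1** *We have $C_P\subset D\subset\operatorname{cl}C_P$. In particular, $D$ is closed if $C_P$ is closed, and*

$$
X=\{z\in\mathbb R^N:\alpha^\top z\le\beta\ \text{ for all }(\alpha,\beta)\in D\}. \tag{4}
$$

**Proof** Since $u\in U$ means $(1,u)\in K$, the convex cone $D$ contains the generators of $C_P$. Hence $C_P\subset D$.

Fix $\bar u\in U$. For $\lambda\in K$ and $\varepsilon>0$, the vector $\lambda+\varepsilon(1,\bar u)$ lies in $K$ and has a positive first coordinate. It is therefore a positive multiple of $(1,u)$ for some $u\in U$, and $L_j$ maps it into $C_P$. Letting $\varepsilon\downarrow0$ gives $L_j\lambda\in\operatorname{cl}C_P$. Summing over $j$ gives $D\subset\operatorname{cl}C_P$.

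Finally, for fixed $z$, the set $\{(\alpha,\beta):\alpha^\top z\le\beta\}$ is a closed convex cone. So it contains the generators of $C_P$ if and only if it contains $D$, which is (4). □

*Proof of Theorem 2.1* By Lemma 2.1, $D$ is closed. By the definition of $D$, statement (b) says that $(-g,\beta)\in D$ for some $\beta\le-\gamma$.

**[(b) ⟹ (a)]** For $z\in X$, (4) gives $-g^\top z\le\beta\le-\gamma$.

**[(a) ⟹ (b)]** The number $\mu:=\inf_{z\in X}g^\top z$ is finite and at least $\gamma$. It suffices to show that $(-g,-\mu)\in D$. Suppose not.

**(Separating at the optimal value)** By (1), there is $(h,t)\in\mathbb R^N\times\mathbb R$ with

$$
\alpha^\top h+\beta t\le0\quad\text{for all }(\alpha,\beta)\in D,\qquad \delta:=-g^\top h-\mu t>0. \tag{5}
$$

After multiplying $(h,t)$ by a small positive number, we may assume that $t<1$.

**(Moving a feasible point)** Let $z\in X$. Adding the inequalities in (4) and (5) gives

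$$
\alpha^\top(z+h)\le(1-t)\beta\quad\text{for all }(\alpha,\beta)\in D.
$$

Thus $(z+h)/(1-t)\in X$ by (4), and so $g^\top(z+h)\ge(1-t)\mu$. This says that

$$
g^\top z\ge\mu+\delta .
$$

Since $\delta>0$ does not depend on $z$, this contradicts the definition of $\mu$. □

The homogeneous case is [5, Theorem 2.1], now without boundedness of $U$.

**Corollary 2.1 (Adjustable Farkas lemma)** *Let $b_j\equiv0$ for all $j$, and assume that*

$$
C:=\operatorname{coneco}\big\{\big(a_j(u),\rho\theta_j,(1-\rho)u_1\theta_j,\dots,(1-\rho)u_s\theta_j\big):j=1,\dots,q,\ u\in U\big\}
$$

*is closed. Then $c^\top x+\upsilon^\top y+\sum_{r=1}^s\sigma_r^\top W_r\ge0$ for every solution of* (RS) *if and only if* (2) *holds for some $\lambda_1,\dots,\lambda_q\in K$.*

**Proof** Here $0\in X$, and $C_P=C\times\{0\}$ is closed. Apply Theorem 2.1 with $\gamma=0$; condition (3) then holds automatically. □

## 3 Exact Semidefinite Duals of Two-Stage Robust Linear Programs

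For $c\in\mathbb R^n$, the affinely adjustable two-stage robust linear program is

$$
\inf\{c^\top x:(x,y,W)\text{ satisfies (RS)}\}. \tag{RP}
$$

Its semidefinite dual, as formulated in [5], is

$$
\begin{aligned}
\sup\quad&-\sum_{j=1}^q\sum_{r=0}^s\lambda_j^rb_j^r\\
\text{s.t.}\quad&c+\sum_{j=1}^q\sum_{r=0}^s\lambda_j^ra_j^r=0,\qquad \rho\sum_{j=1}^q\lambda_j^0\theta_j=0,\\
&(1-\rho)\sum_{j=1}^q\lambda_j^r\theta_j=0,\qquad r=1,\dots,s,\\
&\lambda_j^0\ge0,\qquad\sum_{r=0}^s\lambda_j^rA_r\succeq0,\qquad j=1,\dots,q.
\end{aligned} \tag{DP}
$$

An infeasible maximization problem has value $-\infty$. The next statement contains [5, Theorem 3.1].

**Theorem 3.1 (Strong duality with semidefinite duals)** *Let $U$ be a non-empty spectrahedron, not necessarily bounded. Assume that* (RP) *is feasible and that $C_P$ is closed, or merely that $D$ is closed. Then*

$$
\inf(\mathrm{RP})=\max(\mathrm{DP}).
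$$

*More precisely, if $\inf(\mathrm{RP})$ is finite, then* (DP) *has the same value and attains it. If $\inf(\mathrm{RP})=-\infty$, then* (DP) *is infeasible.*

**Proof** Apply Theorem 2.1 with $g=(c,0,\dots,0)$. For each real $\gamma$, it says that $\inf(\mathrm{RP})\ge\gamma$ if and only if (DP) has a feasible point of value at least $\gamma$. Hence no dual feasible value exceeds $\inf(\mathrm{RP})$. If this infimum is finite, the choice $\gamma=\inf(\mathrm{RP})$ gives a dual feasible point that attains it. □

**Remark 3.1** The proof in [5] also uses closedness of $C_P+\mathbb R_+e$, where $e:=(0_N,1)$, and leaves the verification to the reader. The assertion is true there, because feasibility gives $-e\notin C_P$, but it does not follow from closedness of $C_P$ alone.

To see this, let $U$ be the unit disc, and take $q=1$, $\theta_1=0$, $a_1(u)=(u_1,1+u_2)$ and $b_1(u)=u_2$. The resulting system is infeasible. Omit the zero coordinates. Then $C_P$ is an invertible linear image of the second-order cone, so it is closed. It contains $-e$, so $C_P+\mathbb R_+e=P\times\mathbb R$, where $P$ is the open upper half-plane together with the origin. This set is not closed. The proof in Section 2 never forms the enlarged cone, so this verification is not needed.

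We end with an example that is covered by Theorem 3.1 but not by [5].

**Example 3.1** Let $n=m=s=1$, $\rho=1/2$ and $U=[0,+\infty[$, given by $A_0=0$ and $A_1=1$. With the decision rule $x(u):=(y+Wu)/2$, consider

$$
\inf\{x:\ -x-x(u)\le-u,\quad x(u)\le u-1,\quad\forall u\in U\}.
$$

Here $K=\mathbb R_+^2$ and

$$
L_1\lambda=\big(-\lambda^0,-\tfrac12\lambda^0,-\tfrac12\lambda^1,-\lambda^1\big),\qquad
L_2\lambda=\big(0,\tfrac12\lambda^0,\tfrac12\lambda^1,\lambda^1-\lambda^0\big).
$$

The cone $D$ is finitely generated, hence closed (see [12]). The only element of $C_P$ whose first two coordinates vanish is the origin, so $L_2(0,1)\in D\setminus C_P$. By Lemma 2.1, $C_P$ is not closed.

The point $(x,y,W)=(1,-2,2)$ is feasible for (RP), and $\lambda_1=\lambda_2=(1,0)$ is feasible for (DP). Both have value $1$, so both are optimal.

## 4 Conclusion

For a feasible system with a closed data cone, the adjustable Farkas lemma and the strong duality theorem of [5] follow from two facts. The cone that describes the semidefinite dual lies between the data cone and its closure. A vector separating $(-g,-\mu)$ from that cone would raise the lower bound $\mu$ by a fixed amount at every feasible point. Neither fact requires the spectrahedral uncertainty set to be bounded.
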